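# Sharp limits of plug-in learning for the Markowitz portfolio selection problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time Markowitz problem with known volatility, no trading constraints, and an unknown constant drift whose prior has a finite second moment. De Franco, Nicolle and Pham showed that the optimal strategy is the known-drift rule evaluated at the posterior mean, plus a correction obtained from a semi-linear PDE. We determine the worst-case cost of dropping this correction, measuring performance by $\ln(1+Sh^2)$, where $Sh$ is the terminal Sharpe ratio. The plug-in strategy always obtains at least $1/17$ of the optimal performance, and no larger constant holds in all dimensions. For Gaussian priors the sharp constant is $(\sqrt{17}-3)/2$. We then consider all causal trading rules that observe the prices and know the posterior distribution up to a fixed, arbitrarily small, adversarial error. No such rule guarantees more than $1/8$ of the optimal performance in all dimensions. The plug-in rule with its feedback coefficient divided by four attains $1/8$, up to an explicit lower-order term.

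## 1 Introduction

The mean-variance criterion of Markowitz (1952) has an explicit solution in continuous time when the market coefficients are known, see Zhou and Li (2000). The drift, however, is hard to estimate (Merton, 1980). The Bayesian approach gives it a prior law and updates this law from prices. It was developed for expected utility by Lakner (1995) and Karatzas and Zhao (2001), and for the mean-variance criterion by Xiong and Zhou (2007) and Xiong, Xu and Zheng (2019).

De Franco, Nicolle and Pham (2018) solved the multidimensional Bayesian-Markowitz problem by dynamic programming. They express the optimal Sharpe ratio as $\sqrt{e^R-1}$, where the *Bayesian risk premium* $R$ solves a semi-linear PDE. Their strategy differs from the known-drift one in two ways: the posterior mean replaces the drift, and a correction involving $\nabla R$ is added. They compare it with a strategy that makes neither change. Versions with ambiguity were recently solved by Bäuerle and MacKay (2026) and Au (2026).

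The first change requires only a filter, whereas the second requires a PDE with one space variable per asset. It is therefore natural to ask whether the solution can be simplified at a small cost. For expected utility, Kuwana (1995) showed that plugging in the posterior mean is optimal essentially only in the logarithmic case. Brennan (1998) and Cvitanić, Lazrak, Martellini and Zapatero (2006) evaluated the missing hedging demand for Gaussian priors. Rieder and Bäuerle (2005) and Longo and Mainini (2015) determined its sign when the sign of the drift is known. For the Markowitz problem, we know of no earlier bound on the loss that is uniform over priors.

We call $\ln(1+Sh^2)$ the *premium* of a strategy with Sharpe ratio $Sh\ge0$, so that the optimal premium is $R$. We find the exact fraction of $R$ that can be guaranteed, uniformly over dimensions and horizons, in the following cases.

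| Strategy | Priors | Sharp fraction of $R$ |
|---|---|---|
| Plug-in | finite second moment | $1/17$ |
| Plug-in with the best fixed feedback coefficient | finite second moment | $1/8$ |
| Best rule using an approximate posterior, as $R\to\infty$ | finite second moment | $1/8$ |
| Plug-in | Gaussian | $(\sqrt{17}-3)/2\approx0.56$ |
| Plug-in with the best fixed feedback coefficient | Gaussian | $4\sqrt6-9\approx0.80$ |

Thus the correction raises $1+Sh^2$ to at most its seventeenth power, and this power is approached. The third line limits every simplification that sees the prior only through an approximate filter. In the worst case, an approximation of the whole posterior is worth no more, to leading order, than an approximation of its mean. The examples for the first three lines are discrete priors in which both the dimension and $R$ are large.

The guarantees for general priors use a convexity theorem of Chen (2023). The examples use the phase transition of the random energy model (Derrida, 1981), which is also familiar from sparse signal detection. From it we build a component of the prior that imitates a false drift until just before the horizon.

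Section 2 defines the strategies, and Section 3 collects the facts on Bayesian learning that we need. Section 4 treats plug-in strategies, Section 5 treats approximate filters, and Section 6 concludes. Three proofs are deferred to the appendices.

## 2 Markowitz problem and plug-in strategies

The interest rate is zero, and $n$ risky assets follow
$$dS_t=\operatorname{diag}(S_t)(B\,dt+\sigma\,dW_t),\qquad 0\le t\le T,$$
where $\sigma$ is known and invertible and $B$ is independent of the Brownian motion $W$. By *prior* we mean the law $\mu$ of $\Theta=\sigma^{-1}B$, and we always assume $\mathbb E|\Theta|^2<\infty$. Observing the prices amounts to observing $Y_t=\Theta t+W_t$.

If $\alpha_t$ is the vector of amounts invested, we call $\phi=\sigma^\top\alpha$ the strategy. It is *admissible* if it is progressively measurable for the augmented filtration $(\mathcal F_t)$ of $Y$ and $\mathbb E\int_0^T|\phi_t|^2dt<\infty$. Its gain and Sharpe ratio are
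$$G_t=\int_0^t\phi_s\cdot dY_s,\qquad Sh(\phi)=\frac{\mathbb E[G_T]}{\sqrt{\operatorname{Var}(G_T)}},$$
with $Sh(\phi)=0$ if $G_T$ vanishes or has infinite variance. Its premium is $\mathcal R(\phi)=\ln(1+Sh(\phi)_+^2)$. Minimizing a quadratic gives
$$e^{-\mathcal R(\phi)}=\min_{c\ge0}\mathbb E[(1-cG_T)^2].\tag{2.1}$$

We set $R=\sup_\phi\mathcal R(\phi)$. This is the number $R(0,b_0)$ of De Franco, Nicolle and Pham whenever their Theorem 4.1 applies. We do not use their regularity assumptions.

When $\Theta=\theta_0$ is known, the optimal strategy is a positive multiple of the one defined by $\phi_t=(1-G_t)\theta_0$, and $R=|\theta_0|^2T$. In general, let $\hat\theta_t=\mathbb E[\Theta\mid\mathcal F_t]$, and define for $0<\kappa<2$
$$\phi^\kappa_t=\kappa\,(1-G_t)\,\hat\theta_t.\tag{2.2}$$
The *plug-in strategy* is $\phi^1$. Up to scale, it is the Bayesian-Markowitz feedback with the gradient term removed. We write $H=1-G$ for the gap to the target.

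## 3 Bayesian learning

Put $\Lambda^\theta_t=\exp(\theta\cdot Y_t-|\theta|^2t/2)$ and $Z_t=\int\Lambda_t^\theta\,\mu(d\theta)$. The following facts are standard, see Karatzas and Zhao (2001). Under $d\mathbb Q=Z_T^{-1}d\mathbb P$ on $\mathcal F_T$, the process $Y$ is a Brownian motion. Under $\mathbb P$, so is $Y-\int\hat\theta\,dt$. The posterior is $\mu_t(d\theta)=Z_t^{-1}\Lambda^\theta_t\mu(d\theta)$, and
$$Z_t=e^{M_t-A_t/2},\qquad M_t=\int_0^t\hat\theta_s\cdot dY_s,\qquad A_t=\int_0^t|\hat\theta_s|^2ds.$$
We realize $Y$ on the canonical space, so that $\mathbb Q$ is the Wiener measure for every prior. The gap of $\phi^\kappa$ is
$$H_t=e^{-\kappa M_t-\kappa^2A_t/2}.\tag{3.1}$$

The first two assertions below are the usual martingale description of the problem. The third says that, from any stopping time on, an investor cannot beat one who is told the drift.

**Lemma 3.1.**

1. *The gain of an admissible strategy is a $\mathbb Q$-martingale.*
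2. *$R=\ln\mathbb E^{\mathbb Q}[Z_T^{-1}]<\infty$.*
3. *If $\mu(\{\theta\})\ge\eta$, then for every admissible strategy, stopping time $\tau\le T$ and real numbers $h,c$,*
$$\mathbb E[(h-cG_T)^2]\ge\eta\,\mathbb E^{\mathbb Q}\big[\Lambda^\theta_\tau\,e^{-|\theta|^2(T-\tau)}(h-cG_\tau)^2\big].$$
4. *Let $\pi$ be progressively measurable, with $2\pi\cdot\hat\theta-|\pi|^2\ge\epsilon|\pi|^2-K$ for constants $\epsilon>0$ and $K\ge0$. Then the feedback $\phi=(1-G)\pi$ is admissible. In particular, so is $\phi^\kappa$.*

The proof is in Appendix A.

The next lemma uses the fact that the drift is constant in time, which makes $\ln Z_T$ a convex function of $Y_T$. It follows from Theorem 1 of Chen (2023):

> If $g$ is a standard Gaussian vector, $f$ is convex and $\mathbb Ee^{\lambda f(g)}<\infty$ for all $\lambda>0$, then $\Phi(\lambda)=\lambda^{-1}\ln\mathbb Ee^{\lambda f(g)}$, with $\Phi(0)=\mathbb Ef(g)$, is convex on $\mathbb R$.

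Fernández-Unzueta, Melbourne and Palafox-Castillo (2025) make the analogous deduction for log-concave likelihood ratios.

**Lemma 3.2.** *For $0<\lambda<1$, we have $\mathbb E^{\mathbb Q}[Z_T^\lambda]\le e^{-\lambda(1-\lambda)R/2}$.*

**Proof.** For $m$ large, the function $f_m(y)=\ln\int_{|\theta|\le m}e^{\theta\cdot y-|\theta|^2T/2}\mu(d\theta)$ is convex and Lipschitz. Let $\Phi_m$ be the function associated with $f_m(Y_T)$ under $\mathbb Q$. Since $e^{f_m(Y_T)}\le Z_T$, we have $\Phi_m(1)\le0$ and $\Phi_m(-1)\le-R$. Hence
$$\Phi_m(\lambda)\le\tfrac{1-\lambda}2\Phi_m(-1)+\tfrac{1+\lambda}2\Phi_m(1)\le-\tfrac{1-\lambda}2R.$$
Let $m\to\infty$ and use monotone convergence. $\square$

## 4 Performance of plug-in learning

### 4.1 Main result

For $0<\kappa<2$, set $\Delta=1+8\kappa+8\kappa^2$ and
$$C(\kappa)=\frac{\kappa(2-\kappa)}{\Delta}=\frac18\Big(1-\frac{(1-4\kappa)^2}{\Delta}\Big).\tag{4.1}$$
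Then $C(1)=1/17$, and the maximum of $C$ is $C(1/4)=1/8$.

**Theorem 4.1.** *Let $0<\kappa<2$ and $T>0$.*

1. *In every dimension and for every prior with a finite second moment, $\mathcal R(\phi^\kappa)\ge C(\kappa)R$.*
2. *For every $\varepsilon>0$, there are a dimension and a finitely supported prior with positive definite covariance such that $R\ge1/\varepsilon$ and $\mathcal R(\phi^\kappa)\le(C(\kappa)+\varepsilon)R$.*

**Proof of assertion 1.** Define
$$\beta=\frac{1-4\kappa}{\Delta}\in(-1,1),\qquad\lambda=\frac{1+\beta}2=\frac{1+2\kappa+4\kappa^2}{\Delta}\in(0,1).\tag{4.2}$$
By (2.1) with $c=1$ and by (3.1),
$$e^{-\mathcal R(\phi^\kappa)}\le\mathbb E^{\mathbb Q}[Z_TH_T^2],\qquad Z_TH_T^2=e^{(1-2\kappa)M_T-(1+2\kappa^2)A_T/2}.$$
If $\kappa=1/4$, then $Z_TH_T^2\le Z_T^{1/2}$, and Lemma 3.2 gives the result. Otherwise, put
$$k=\frac\lambda\beta,\qquad s=\frac{(1+\kappa)(1-4\kappa)^2}{(3+2\kappa)(1+2\kappa+4\kappa^2)}.$$
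Direct computation gives
$$sk=\frac{(1+\kappa)(1-4\kappa)}{3+2\kappa},\qquad sk(k-1)=2\kappa(1+\kappa),\qquad(1-s)\lambda=\frac{2-\kappa}{3+2\kappa}.$$
Therefore $0<s<1$, $\;sk+(1-s)\lambda=1-2\kappa$ and $sk^2+(1-s)\lambda=1+2\kappa^2$. These identities mean that
$$Z_TH_T^2=\big(e^{kM_T-k^2A_T/2}\big)^s\big(Z_T^\lambda\big)^{1-s}.$$
The first bracket is the terminal value of a positive $\mathbb Q$-local martingale started at $1$, so its mean is at most $1$. Hölder's inequality and Lemma 3.2 yield
$$\mathcal R(\phi^\kappa)\ge\tfrac12(1-s)\lambda(1-\lambda)R.$$
Since $1-\lambda=2\kappa(3+2\kappa)/\Delta$, the right side equals $C(\kappa)R$. $\square$

Assertion 2 is proved in Section 4.2.1.

**Remark 4.2 (Role of the constant drift).** No such guarantee holds in general complete markets. Take one asset with the observed price of risk $K\mathbf 1_{\{t>T/2,\;W_{T/2}>0\}}$. The optimal premium is $\ln\frac12(1+e^{K^2T/2})$, which is unbounded in $K$. The gain of (2.2) vanishes with probability $1/2$, so its premium is at most $\ln2$. $\lozenge$

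### 4.2 Examples

#### 4.2.1 A discrete prior law

Fix $0<t_1<T$ and put $t_*=(t_1+T)/2$. All asymptotic notation here and in Section 5 refers to a parameter $a\to\infty$, with $t_1$, $T$ and $\kappa$ fixed. Let
$$N=2\lceil e^{a^3}\rceil,\qquad L=\sqrt{2\ln N/t_*}.$$
The *decoy* $\rho$ is the uniform law on the $2N$ points $\pm Le_j$ of $\mathbb R^N$. Its likelihood ratio is
$$D_t=\frac1N\sum_{j=1}^N\cosh(LY^j_t)\,e^{-L^2t/2}.$$
Let $\rho_t$ be the posterior for the prior $\rho$, let $\hat\rho_t$ be its mean, and put
$$\zeta=\inf\{t:|D_t-1|\ge\tfrac12\},\qquad\Omega_a=\Big\{\zeta>t_1,\ \int_0^{t_1}|\hat\rho_t|^2dt\le1\Big\}.$$
The next lemma shows that, under $\mathbb Q$, the decoy behaves like a zero drift until $t_1$ and is rejected by time $T$.

**Lemma 4.3.** *There is $\gamma>0$, depending only on $t_1$ and $T$, such that*
$$\mathbb Q(\Omega_a^c)+\mathbb Q(D_T>e^{-3a^2T})=O(e^{-\gamma a^3}).$$
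*Moreover, if a prior satisfies $Z_T\le\Lambda_T^{au}+\Lambda_T^{\beta au}D_T$ for a unit vector $u$ and some $|\beta|\le1$, then $R\ge a^2T-O(a)$.*

The proof is in Appendix B. We also use the following consequence of the Cameron–Martin formula. If $w$ is a real Brownian motion, $v\in\mathbb R$ and $t\le T$, then
$$\Pr\big(|w_s-vs|<1\text{ for all }s\le t\big)\ge q_0\,e^{-v^2t/2-|v|},\tag{4.3}$$
where $q_0=\Pr(\sup_{s\le T}|w_s|<1)>0$.

**Proof of Theorem 4.1, assertion 2.** Add a coordinate with index $0$. With $\beta$ and $\lambda$ as in (4.2), take
$$\mu=\tfrac12\,\delta_{ae_0}+\tfrac12\,\delta_{\beta a}\otimes\rho\qquad\text{on }\mathbb R^{1+N}.$$
Its support spans the space affinely, so its covariance is positive definite. Since $Z=\frac12\Lambda^{ae_0}+\frac12\Lambda^{\beta ae_0}D$, Lemma 4.3 gives
$$R\ge a^2T-O(a).\tag{4.4}$$
The posterior weight $w_t$ of the atom $ae_0$ satisfies
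$$\frac{w_t}{1-w_t}=\frac{e^{(1-\beta)a(Y^0_t-\lambda at)}}{D_t},\qquad\hat\theta_t=\big(a\beta+a(1-\beta)w_t,\ (1-w_t)\hat\rho_t\big).\tag{4.5}$$

*Step 1: two events.* Let $d\mathbb P_a=\Lambda_T^{ae_0}d\mathbb Q$ be the law of the observations when $\Theta=ae_0$. Define
$$\begin{aligned}\Gamma&=\Omega_a\cap\{|Y^0_t-(\lambda a-\sqrt a)t|<1\text{ for all }t\le t_1\},\\ \Gamma'&=\Omega_a\cap\{|Y^0_t-at|<1\text{ for all }t\le t_1\}.\end{aligned}$$
Under $\mathbb P_a$, the event $\Omega_a$ is independent of $Y^0$ and has probability $\mathbb Q(\Omega_a)\to1$. By (4.3), for large $a$,
$$\mathbb P_a(\Gamma)\ge e^{-(1-\lambda)^2a^2t_1/2-o(a^2)},\qquad\mathbb P_a(\Gamma')\ge q_0/2.$$

*Step 2: the gap on these events.* All error terms in this step are uniform on the event considered.

On $\Gamma$, (4.5) gives $w_t\le2e^{(1-\beta)a(1-t\sqrt a)}$. Hence $w_{t_1}\to0$ and $\int_0^{t_1}w_t\,dt\to0$. Using (4.5) and $Z=\Lambda^{\beta ae_0}D/(2(1-w))$, we obtain
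$$A_{t_1}=\beta^2a^2t_1+o(a^2),\qquad M_{t_1}=\ln Z_{t_1}+\tfrac12A_{t_1}=\beta\lambda a^2t_1+o(a^2).$$

On $\Gamma'$, we have instead $1-w_t\le2e^{(1-\beta)a(1-(1-\lambda)at)}$. Using $Z=\Lambda^{ae_0}/(2w)$, we find in the same way that $A_{t_1}$ and $M_{t_1}$ both equal $a^2t_1+o(a^2)$.

By (3.1),
$$\ln H_{t_1}=\begin{cases}-(\kappa\beta\lambda+\kappa^2\beta^2/2)\,a^2t_1+o(a^2)&\text{on }\Gamma,\\-(\kappa+\kappa^2/2)\,a^2t_1+o(a^2)&\text{on }\Gamma'.\end{cases}$$
Since $|\beta|<1$ and $0<\lambda<1$, it follows that $\sup_{\Gamma'}H_{t_1}=o(\inf_\Gamma H_{t_1})$.

*Step 3: the variance.* A variance is half the mean squared difference of two independent copies. Thus
$$\operatorname{Var}^{\mathbb P_a}(H_{t_1})\ge\mathbb P_a(\Gamma)\,\mathbb P_a(\Gamma')\Big(\inf_\Gamma H_{t_1}-\sup_{\Gamma'}H_{t_1}\Big)^2\ge e^{-C(\kappa)a^2t_1-o(a^2)},$$
because, by (4.1) and (4.2),
$$\tfrac12(1-\lambda)^2+2\kappa\beta\lambda+\kappa^2\beta^2=\tfrac18\big(1-2(1-4\kappa)\beta+\Delta\beta^2\big)=C(\kappa).$$
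Lemma 3.1(3), with $\tau=t_1$, $c=1$ and $h=\mathbb E[G_T]$, gives
$$\operatorname{Var}(G_T)\ge\tfrac12e^{-a^2(T-t_1)}\operatorname{Var}^{\mathbb P_a}(H_{t_1}).$$
As $G_T\le1$, we conclude that
$$\mathcal R(\phi^\kappa)\le\ln\Big(1+\frac1{\operatorname{Var}(G_T)}\Big)\le a^2\big(C(\kappa)t_1+T-t_1\big)+o(a^2).$$
Compare this with (4.4), choosing first $t_1$ close to $T$ and then $a$ large. $\square$

**Remark 4.4 (Financial interpretation).** For $\kappa=1$, we have $\beta=-3/17$ and $\lambda=7/17$. On $\Gamma$, asset $0$ rises at a rate close to $7a/17$, while its true price of risk is $a$. The filter prefers the decoy and reports about $-3a/17$, so the plug-in investor sells the asset short. The decoy is typically rejected just before the horizon, when it is too late to recover the loss. $\lozenge$

#### 4.2.2 The Gaussian case

For Gaussian priors the loss is smaller, but it already occurs with one asset. Put
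$$g(\kappa)=\kappa(2-\kappa),\qquad p(\kappa)=\tfrac12\big(\sqrt\Delta+1-4\kappa\big),\qquad C_G(\kappa)=\min\{g(\kappa),p(\kappa)\}.$$

**Theorem 4.5.** *Let $0<\kappa<2$. For every nondegenerate Gaussian prior and every horizon, $\mathcal R(\phi^\kappa)\ge C_G(\kappa)R$. This constant is the best possible, even for $n=1$. Moreover, for each fixed nondegenerate Gaussian prior,*
$$\lim_{T\to\infty}\mathcal R(\phi^\kappa)/R=p(\kappa).$$

The proof is in Appendix C.

In particular, $C_G(1)=p(1)=(\sqrt{17}-3)/2$. So the plug-in strategy does not become efficient at long horizons, although its estimate of the drift is consistent. The function $p$ decreases, $g$ increases on $(0,1]$, and they meet at $\kappa=3-\sqrt6$. The maximum of $C_G$ is therefore $4\sqrt6-9$.

## 5 Impact of filtering errors on the Markowitz strategy

One might hope to beat $1/8$ by using the posterior covariance, the remaining horizon or the price history, or by solving the PDE again from the current posterior. We show that this is impossible in the worst case as soon as the posterior is known only approximately.

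Let $\delta>0$. A *$\delta$-filter* for $\mu$ is a progressively measurable process $(\nu_t)$ of probability measures such that, almost surely and for all $t\le T$, $\nu_t$ is within $\delta$ of $\mu_t$ both in total variation and in the Wasserstein distance $W_2$. Its mean $\tilde\theta_t$ then satisfies $|\tilde\theta_t-\hat\theta_t|\le\delta$.

A *rule*, for given $n$, $T$ and $\delta$, assigns a strategy $\Pi(\nu)$ to each such process, without being told $\mu$. We require two properties.

- **Causality.** If $\nu=\nu'$ on $[0,\tau)$ for a stopping time $\tau$, then $\Pi(\nu)=\Pi(\nu')$ on $[0,\tau)$, up to a $dt\otimes d\mathbb Q$-null set.
- **Admissibility.** If $\nu$ is a $\delta$-filter for a finitely supported prior, then $\Pi(\nu)$ is admissible for that prior.

A rule may therefore use the whole past of the prices, of the filter and of its own wealth. No continuity or computability is assumed.

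**Theorem 5.1.** *Let $T>0$ and $\delta>0$.*

1. *In every dimension, for every prior with a finite second moment and every $\delta$-filter, the rule $\phi_t=\frac14(1-G_t)\tilde\theta_t$ is admissible and satisfies*
$$\mathcal R(\phi)\ge\tfrac18\big(R-2\delta\sqrt{RT}-\delta^2T\big).$$
2. *For every $\varepsilon>0$, there is a dimension in which every rule $\Pi$ satisfies*
$$\mathcal R(\Pi(\nu))\le(\tfrac18+\varepsilon)R$$
*for some finitely supported prior, with positive definite covariance and $R\ge1/\varepsilon$, and some $\delta$-filter $\nu$ for that prior.*

**Proof.**

**1.** With $\pi=\tilde\theta/4$ we have $2\pi\cdot\hat\theta-|\pi|^2\ge6|\pi|^2-\delta^2$, so Lemma 3.1(4) gives admissibility. We may assume $R>\delta^2T$, since otherwise the claimed bound is negative.

Let $U=\int_0^T(\tilde\theta_t-\hat\theta_t)\cdot dY_t$. Then $\mathbb E^{\mathbb Q}e^{xU}\le e^{x^2\delta^2T/2}$ for all real $x$. Since $H_T^2\le e^{-(M_T+U)/2}$ and $M_T\ge\ln Z_T$,
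$$Z_TH_T^2\le Z_T^{1/2}e^{-U/2}.$$
For $0<s<1$, Hölder's inequality with exponents $1+s$ and $1+1/s$, followed by Lemma 3.2, gives
$$\mathbb E[H_T^2]\le\exp\big(-\tfrac18(1-s)R+\tfrac18(1+1/s)\delta^2T\big).$$
Take $s=\delta\sqrt{T/R}$ and use (2.1).

**2.** We hide an atom behind the decoy of Section 4.2.1, in one of $N$ directions. None of the error terms below depends on $\Pi$.

*Step 1: priors and filters.* Let $\eta=e^{-2a}$ and
$$\mu^i=(1-\eta)\rho+\eta\,\delta_{ae_i}\quad\text{on }\mathbb R^N,\qquad i=1,\dots,N.$$
Each of these priors has positive definite covariance and, by Lemma 4.3 with $\beta=0$, optimal premium at least $a^2T-O(a)$.

Let $\tau_i=\inf\{t:|Y^i_t-at/2|\ge1\}$. Then
$$e^{-a}\le\Lambda^{ae_i}_t\le e^a\qquad\text{for }t\le\tau_i.\tag{5.1}$$
Before $\tau_i\wedge\zeta$, the posterior is $\mu^i_t=(1-w_t)\rho_t+w_t\delta_{ae_i}$ with $w_t\le4e^{-a}$. Its distance to $\rho_t$ is at most $4e^{-a}$ in total variation and at most $2e^{-a/2}(L+a)$ in $W_2$. Since $L=O(a^{3/2})$, the process
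$$\nu^i_t=\begin{cases}\rho_t&\text{if }t<\tau_i\wedge\zeta,\\ \mu^i_t&\text{otherwise}\end{cases}$$
is a $\delta$-filter for $\mu^i$ when $a$ is large.

Let $G^i$ be the gain of $\Pi(\nu^i)$, and let $\mathcal R_i$ be its premium under $\mu^i$. Let $G^0$ be the gain of $\Pi((\rho_t))$. Since $(\rho_t)$ is the exact filter for $\rho$, Lemma 3.1(1) shows that $G^0$ is a $\mathbb Q$-martingale. By causality,
$$G^i=G^0\quad\text{on }[0,\tau_i\wedge\zeta].\tag{5.2}$$

*Step 2: many atoms remain hidden.* Let $c_i\ge0$ attain the minimum in (2.1) for $G^i$ under $\mu^i$. Choose $c\ge0$ and split the indices into sets $I_-$ and $I_+$ of size $N/2$, with $c_i\le c$ on $I_-$ and $c_i\ge c$ on $I_+$.

Under $\mathbb Q$, the times $\tau_i$ are independent and identically distributed. By (4.3),
$$q:=\mathbb Q(\tau_1>t_1)\ge q_0\,e^{-a^2t_1/8-a/2}.$$
Put $K^\pm_t=\#\{i\in I_\pm:\tau_i>t\}$, and define the stopping time
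$$\tau=t_1\wedge\zeta\wedge\inf\{t:\min(K^+_t,K^-_t)<qN/4\}.$$
We have $\tau>0$, and taking left limits gives
$$\#\{i\in I_\pm:\tau_i\ge\tau\}=K^\pm_{\tau-}\ge qN/4.\tag{5.3}$$
The variables $K^\pm_{t_1}$ are binomial with mean $qN/2$. Chebyshev's inequality and Lemma 4.3 yield
$$\mathbb Q(\tau<t_1)\le\mathbb Q(\zeta<t_1)+\frac{16}{qN}=o(e^{-a^2T}).$$
Hence, for large $a$,
$$\mathbb E^{\mathbb Q}\big[e^{a^2(T-\tau)}\big]\le2e^{a^2(T-t_1)}.\tag{5.4}$$

*Step 3: averaging over the directions.* If $G^0_\tau\ge0$, then $1-c_iG^0_\tau\ge1-cG^0_\tau$ for all $i\in I_-$. If $G^0_\tau<0$, the same holds for all $i\in I_+$. In both cases (5.3) gives
$$\frac1N\sum_{i=1}^N\mathbf 1_{\{\tau_i\ge\tau\}}(1-c_iG^0_\tau)^2\ge\frac q4\,(1-cG^0_\tau)_+^2.$$
Apply Lemma 3.1(3) to each $\mu^i$, keep only the event $\{\tau_i\ge\tau\}$, and use (5.1) and (5.2). We obtain
$$\frac1N\sum_{i=1}^Ne^{-\mathcal R_i}\ge\frac{q\,e^{-3a}}4\,\mathbb E^{\mathbb Q}\big[e^{-a^2(T-\tau)}(1-cG^0_\tau)_+^2\big].$$
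Optional stopping gives $\mathbb E^{\mathbb Q}(1-cG^0_\tau)_+\ge1$. By the Cauchy–Schwarz inequality and (5.4), the expectation in the last display is at least $\frac12e^{-a^2(T-t_1)}$. Some index $i$ therefore satisfies
$$\mathcal R_i\le a^2\big(t_1/8+T-t_1\big)+O(a).$$
The optimal premium for $\mu^i$ is at least $a^2T-O(a)$. Choose $t_1$ close to $T$ and then $a$ large. $\square$

**Remark 5.2.** With an exact filter, $\nu_0$ is the prior, and a rule can come arbitrarily close to $R$. The best fraction that holds in all dimensions as $R\to\infty$ thus drops from $1$ at $\delta=0$ to $1/8$ at every $\delta>0$. $\lozenge$

## 6 Conclusion

The gradient correction in the Bayesian-Markowitz strategy multiplies the premium of the plug-in strategy by at most $17$, and high-dimensional discrete priors approach this factor. Dividing the feedback coefficient by four lowers the factor to $8$. No rule based on a posterior with a fixed adversarial error can lower it further in all dimensions. We have not determined the sharp constants for non-Gaussian priors in a fixed dimension.

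## Appendices

### A Proof of Lemma 3.1

By Jensen's inequality, $Z_T\ge\exp(\mathbb E[\Theta]\cdot Y_T-T\,\mathbb E|\Theta|^2/2)$. Hence $\mathbb E^{\mathbb Q}[Z_T^{-1}]<\infty$.

**1.** By the Cauchy–Schwarz inequality,
$$\mathbb E^{\mathbb Q}\Big[\Big(\int_0^T|\phi_t|^2dt\Big)^{1/2}\Big]\le\Big(\mathbb E\int_0^T|\phi_t|^2dt\Big)^{1/2}\,\mathbb E^{\mathbb Q}[Z_T^{-1}]^{1/2}<\infty.$$
The Burkholder–Davis–Gundy inequality then shows that $G$ is a $\mathbb Q$-martingale.

**2.** For every admissible strategy and every $c$,
$$1=\big(\mathbb E^{\mathbb Q}[1-cG_T]\big)^2\le\mathbb E[(1-cG_T)^2]\;\mathbb E^{\mathbb Q}[Z_T^{-1}].$$
Thus $R\le\ln\mathbb E^{\mathbb Q}[Z_T^{-1}]$.

Conversely, let $\chi_m\ge0$ be nonzero, smooth, compactly supported functions increasing to $1$, and put $\xi_m=\chi_m(Y_T)/Z_T$. This is a smooth, compactly supported function of $Y_T$. By Itô's formula for its heat extension, $1-\xi_m/\mathbb E^{\mathbb Q}\xi_m$ is the terminal gain of a bounded strategy. Since $\mathbb E[\xi_m^2]\le\mathbb E^{\mathbb Q}\xi_m$, the premium of this strategy is at least $\ln\mathbb E^{\mathbb Q}\xi_m$. Let $m\to\infty$.

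**3.** By assertion 1 and the conditional Cauchy–Schwarz inequality,
$$(h-cG_\tau)^2\le\mathbb E^{\mathbb Q}[\Lambda_T^\theta(h-cG_T)^2\mid\mathcal F_\tau]\;\mathbb E^{\mathbb Q}[1/\Lambda^\theta_T\mid\mathcal F_\tau].$$
The last factor equals $e^{|\theta|^2(T-\tau)}/\Lambda^\theta_\tau$. Divide by it, take expectations, and use $Z_T\ge\eta\Lambda_T^\theta$.

**4.** The hypothesis gives $|\pi|\le2|\hat\theta|+\sqrt K$, so the equation $dH=-H\pi\cdot dY$ is well posed. Under $\mathbb P$, the drift of $H^2$ is $-H^2(2\pi\cdot\hat\theta-|\pi|^2)$. Therefore
$$e^{-Kt}H_t^2+\epsilon\int_0^te^{-Ks}H_s^2|\pi_s|^2ds$$
is a nonnegative local supermartingale, and $\mathbb E\int_0^T|H_t\pi_t|^2dt\le e^{KT}/\epsilon$. For $\pi=\kappa\hat\theta$, take $K=0$ and $\epsilon=2/\kappa-1$. $\square$

### B Proof of Lemma 4.3

All expectations are under $\mathbb Q$. For $|\theta|=L$ and $r>0$, we have $\mathbb E[(\Lambda^\theta_t)^r]=N^{r(r-1)t/t_*}$.

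First choose $1<r<\min(2,t_*/t_1)$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_j|^r\le2\sum\mathbb E|X_j|^r$ for independent centered variables and $1\le r\le2$. It gives
$$\mathbb E|D_{t_1}-1|^r\le8N^{-(r-1)(1-rt_1/t_*)}.$$
By Doob's inequality, $\mathbb Q(\zeta\le t_1)\le2\,\mathbb E|D_{t_1}-1|$. Since $dD=D\hat\rho\cdot dY$, and $|D-1|\le1/2$ up to $\zeta$,
$$\mathbb E\int_0^{\zeta\wedge t_1}|\hat\rho_t|^2dt\le4\,\mathbb E[(D_{\zeta\wedge t_1}-1)^2]\le2\,\mathbb E|D_{t_1}-1|.$$
Thus $\mathbb Q(\Omega_a^c)\le4\,\mathbb E|D_{t_1}-1|$, which is at most a constant times a negative power of $N$.

Next choose $t_*/T<r<1$. Subadditivity of $x\mapsto x^r$ gives
$$\mathbb E[D_T^r]\le2N^{-(1-r)(rT/t_*-1)}.$$
As $N\ge e^{a^3}$, Markov's inequality completes the proof of the first assertion.

For the second, consider the event $\{|u\cdot Y_T+aT|<1,\ D_T\le e^{-3a^2T}\}$. By (4.3) and the first assertion, its probability is at least $\frac12q_0e^{-a^2T/2-a}$ for large $a$. On this event,
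$$Z_T\le e^{-3a^2T/2+a}+e^{a^2T+a}e^{-3a^2T}\le2e^{-3a^2T/2+a}.$$
Hence $e^R=\mathbb E[Z_T^{-1}]\ge\frac14q_0\,e^{a^2T-2a}$. $\square$

### C Proof of Theorem 4.5

After an orthogonal change of coordinates, the prior is a product of one-dimensional Gaussian laws. The variables $Z_T$ and $H_T$ are then products over independent coordinates. So $R$ and $\ln\mathbb E[H_T^j]$ are sums over the coordinates, and it suffices to compute them for $\mu=\mathcal N(m,v)$ on $\mathbb R$.

*Moments.* Put $x=vT$ and $\ell=\ln(1+x)$, and define for a function $u$
$$J[u]=\frac{m^2}{2v}\,u(\ell)+\frac12\int_0^\ell u(s)\,ds.$$
A Gaussian integral in Lemma 3.1(2) recovers the formula of De Franco, Nicolle and Pham:
$$R=\frac{m^2T}{1+2x}+\ln\frac{1+x}{\sqrt{1+2x}}=J[u_*],\qquad u_*(s)=\frac{2(e^s-1)}{2e^s-1}.$$
Let $g_1=\kappa$ and $g_2=g(\kappa)$. For $j=1,2$, let $u_j$ solve
$$u_j'=2g_j-(2j\kappa-1)u_j-u_j^2,\qquad u_j(0)=0.$$
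Each $u_j$ increases to the positive root of the right side. This root is $1$ for $j=1$ and $p=p(\kappa)<1$ for $j=2$. We claim that
$$h_j:=\mathbb E[H_T^j]=e^{-J[u_j]}.\tag{C.1}$$

Write $r=t+1/v$ and $z_t=Y_t+m/v$, so that $\hat\theta_t=z_t/r$. By (3.1),
$$Z_TH_T^j=e^{(1-j\kappa)M_T-(1-j\kappa)^2A_T/2}\;e^{-g_jA_T}.$$
Since $\hat\theta$ is affine in $Y$ with bounded coefficients, the first factor is the density of a probability measure under which $z$ has drift $(1-j\kappa)z/r$. With $\ell_t=\ln\frac{1+vT}{1+vt}$, the bounded function
$$\Psi(t,z)=\exp\Big(-\frac{z^2}{2r}u_j(\ell_t)-\frac12\int_0^{\ell_t}u_j(s)\,ds\Big)$$
satisfies $\Psi(T,\cdot)=1$ and
$$\partial_t\Psi+\tfrac12\partial^2_{zz}\Psi+(1-j\kappa)\frac zr\,\partial_z\Psi-g_j\frac{z^2}{r^2}\Psi=0.$$
The Feynman–Kac formula gives $h_j=\Psi(0,m/v)$, which is (C.1).

*The guarantee.* Solve the equation for $u_2$ and apply Bernoulli's inequality. For every $x>0$ and $\ell=\ln(1+x)$, this gives
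$$\frac1{u_2(\ell)}=\frac1p+\frac{\sqrt\Delta}{2g_2\big((1+x)^{\sqrt\Delta}-1\big)}\le\frac1p+\frac1{2g_2x}\le\frac1{C_G(\kappa)\,u_*(\ell)}.$$
Hence $J[u_2]\ge C_G(\kappa)J[u_*]$. Summing over the coordinates and using (2.1) gives $\mathcal R(\phi^\kappa)\ge C_G(\kappa)R$.

*Sharpness.* In any dimension, with $h_j=\mathbb E[H_T^j]$, we have $h_1<1$ and
$$e^{\mathcal R(\phi^\kappa)}=\frac{1-2h_1+h_2}{h_2-h_1^2}.$$
Thus $\mathcal R(\phi^\kappa)=-\ln h_2+o(1)$ whenever $h_2\to0$ and $h_1^2/h_2\to0$.

Fix the prior and let $T\to\infty$. In each coordinate, $J[u_*]$ and $J[u_1]$ are equivalent to $\frac12\ln T$, and $J[u_2]\sim\frac p2\ln T$. Both conditions hold, so $\mathcal R(\phi^\kappa)/R\to p(\kappa)$.

Finally take $n=1$, fix $T$, and let $m\to\infty$ with $v=1/m$. Then $R\sim m^2T$ and $J[u_j]\sim g_jm^2T$. Since $2g_1>g_2>0$, both conditions hold again, and $\mathcal R(\phi^\kappa)/R\to g(\kappa)$. $\square$

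## References

Au, A. (2026). Path-space robust Bayesian portfolio selection. arXiv:2606.24212.

Bäuerle, N. and A. MacKay (2026). Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318.

Brennan, M. J. (1998). The role of learning in dynamic portfolio decisions. *European Finance Review* 1, 295–306.

Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

Cvitanić, J., A. Lazrak, L. Martellini and F. Zapatero (2006). Dynamic portfolio choice with parameter uncertainty and the economic value of analysts' recommendations. *Review of Financial Studies* 19, 1113–1156.

De Franco, C., J. Nicolle and H. Pham (2018). Bayesian learning for the Markowitz portfolio selection problem. arXiv:1811.06893.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24, 2613–2626.

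Fernández-Unzueta, M., J. Melbourne and G. Palafox-Castillo (2025). On convex functions of Gaussian variables. arXiv:2510.06676.

Karatzas, I. and X. Zhao (2001). Bayesian adaptive portfolio optimization. In *Option Pricing, Interest Rates and Risk Management*, 632–669. Cambridge University Press.

Kuwana, Y. (1995). Certainty equivalence and logarithmic utilities in consumption/investment problems. *Mathematical Finance* 5, 297–309.

Lakner, P. (1995). Utility maximization with partial information. *Stochastic Processes and their Applications* 56, 247–273.

Longo, M. and A. Mainini (2015). Learning and portfolio decisions for HARA investors. arXiv:1502.02968.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance* 7, 77–91.

Merton, R. C. (1980). On estimating the expected return on the market. *Journal of Financial Economics* 8, 323–361.

Rieder, U. and N. Bäuerle (2005). Portfolio optimization with unobservable Markov-modulated drift process. *Journal of Applied Probability* 42, 362–378.

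von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

Xiong, J., Z. Q. Xu and J. Zheng (2019). Mean-variance portfolio selection under partial information with drift uncertainty. arXiv:1901.03030.

Xiong, J. and X. Y. Zhou (2007). Mean-variance portfolio selection under partial information. *SIAM Journal on Control and Optimization* 46, 156–175.

Zhou, X. Y. and D. Li (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. *Applied Mathematics and Optimization* 42, 19–33.
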